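# How Many Robust Local Minima Can a Polynomial Have?

Claude

*Autonomous unpublished manuscript*

Protecting a design against implementation errors replaces its cost $f$ by the worst case cost $g$, the maximum of $f$ over a Euclidean ball. We ask how many separate local minima $g$ can have when $f$ is a polynomial of degree $d$ in $n$ variables. For $f$ itself, the number is at most $(d-1)^n$. For $g$, we show that the largest possible number is $d^{(1+o(1))n^2}$ as $n$ and $d$ both tend to infinity. This is attained by costs that become the squared Euclidean norm after a polynomial change of variables, so that the nominal problem has only one critical point. Low degree gives no protection: a quartic with one critical point can have $2^{\Omega(n^2)}$ separate robust local minima, and a cubic can have $2^{\Omega(n^{3/2})}$. When $m$ uncertain parameters share the uncertainty ball, the exponent $n^2$ becomes $n(n+m)$. The construction also shows that the known exponent for the number of critical points of the distance to a generic real hypersurface is asymptotically sharp as the dimension grows.

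*Subject classifications:* Robust optimization; Polynomial optimization; Implementation errors; Local minima

*Area of review:* Robust Optimization

## 1. Introduction

A design is rarely built exactly as specified, so it is sensible to judge it by the worst of its nearby realizations. Bertsimas, Nohadani, and Teo (2007) developed this idea for nonconvex costs. They defined robust local minima and proposed a local search for them. Their first example is a polynomial of degree six in two variables, whose worst case cost appears to have several local minima. The same objective now underlies sharpness-aware training in machine learning (see Foret et al. 2021).

The usefulness of a local search depends on how many places it can get stuck. One might expect the worst case cost to be simpler than the nominal cost, since narrow valleys are filled in. However, a ball can also become wedged between several distant parts of the cost surface, and many combinations of parts may be able to hold it. How many robust local minima can arise in this way?

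We know of no earlier treatment of this question. The closest work concerns the distance to a set, and falls into three groups.

1. *Algebraic upper bounds.* The distance to a generic real hypersurface of degree $d$ in $\mathbb R^n$ has at most $c(n)d^{n(n+1)}$ critical points off the hypersurface (see Guidolin et al. 2024). We are not aware of a matching lower bound.

2. *Finite sets.* A union of $N$ congruent balls in $\mathbb R^n$ has $O(N^{\lceil n/2\rceil})$ voids, and this order is attained (see Edelsbrunner and Pach 2024). For fixed $n$, a finite algebraic set defined in degree $d$ has $O(d^n)$ points. Finite sets therefore cannot give an exponent above $n\lceil n/2\rceil$, about half of the upper bound.

3. *Flats.* Voronoi diagrams of lines and of grids of flats can be more complex than those of points (see Aronov 2002, Glisse 2021). These bounds count flats and do not concern the degree of their equations.

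It is also classical that eliminating quantifiers can greatly increase the complexity of a semialgebraic set (see Davenport and Heintz 1988). In our problem, however, the design and the error enter the cost only through their sum.

In this paper, we show that the largest number of separate robust local minima is $d^{(1+o(1))n^2}$ as $n,d\to\infty$. In this sense, a robust problem in $n$ variables can be as multimodal as a nominal problem in $n^2$ variables. The upper bound adapts a known lifting argument, and our main contribution is the lower bound. It asymptotically doubles the exponent available from finite sets. It holds even when the nominal cost has a single critical point, and none of the minima we construct for it is globally optimal.

**Structure of the paper:** Section 2 defines what is counted and states the two bounds. Section 3 gives the geometric construction, and Section 4 applies it to an example in three variables. Section 5 treats degrees two, three and four. Section 6 adds parameter uncertainties, and Section 7 concludes. The longer proofs are in the appendices.

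## 2. Counting Robust Local Minima Under Implementation Errors

### 2.1. Problem Definition

Let $f:\mathbb R^n\to\mathbb R$ be a polynomial and let $\Gamma>0$. All norms are Euclidean, and a prime on a vector denotes transposition. The *worst case cost* is

$$g(x):=\max_{\|\Delta x\|\le\Gamma}f(x+\Delta x). \tag{1}$$

We write $\mathcal U^*(x)$ for the set of maximizers in (1). The closed ball of radius $\Gamma$ about $x$ is the *neighborhood* of $x$. Rescaling the variables changes $\Gamma$ without changing the degree, so in each construction we may use whichever radius is convenient.

### 2.2. Traps

Bertsimas et al. (2007) call $x$ a robust local minimum if $g$ has no descent direction at $x$. This includes saddle points and plateaus, so there may be infinitely many such points. We count the minima from which descent cannot escape.

**Definition 1.** A nonempty compact set $K$ is a *trap* of a continuous function $\varphi$ if $\min_K\varphi<\min_{\partial K}\varphi$. It is *spurious* if $\min_K\varphi>\inf\varphi$. Sets are *separate* if their interiors are pairwise disjoint.

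Each trap of $g$ has a local minimizer of $g$ in its interior. This point is a robust local minimum, and no path of nonincreasing cost leads from it out of the trap. Conversely, every sufficiently small ball about a strict local minimizer is a trap.

**Definition 2.** $W(n,d)$ is the largest number of separate traps of $g$, over all polynomials $f$ of degree at most $d$ in $n$ variables.

The corresponding number for $f$ itself is at most $(d-1)^n$ when $d\ge2$ (see Appendix A). It is at least $\lfloor d/2\rfloor^n$, as shown by $\sum_i\prod_{j=1}^{\lfloor d/2\rfloor}(x_i-j)^2$.

We use two facts repeatedly.

**PROPOSITION 1.**

*(a) Any finitely many traps of $\varphi$ remain traps under continuous perturbations that are uniformly small on a sufficiently large ball. Spurious traps remain spurious. If costs converge uniformly on bounded sets, so do their worst case costs.*

*(b) Let $\Phi(w,\zeta)$ be continuous and tend to $+\infty$ as $\|\zeta\|\to\infty$, uniformly for bounded $w$. If $K$ is a spurious trap of $\varphi(w)=\min_\zeta\Phi(w,\zeta)$, then $K\times\{\|\zeta\|\le R\}$ is a spurious trap of $\Phi$ for large $R$.*

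PROOF. In (a), the properties are certified by finitely many strict inequalities on compact sets. A perturbation of $f$ changes $g(x)$ by at most its largest absolute value on the neighborhood of $x$.

In (b), choose $R$ so that $\Phi(w,\zeta)>\max_K\varphi$ for $w\in K$ and $\|\zeta\|\ge R$. The minimum of $\Phi$ over the product is then $\min_K\varphi$, and it is not attained on the boundary. Also, $\inf\Phi=\inf\varphi$. □

### 2.3. An Upper Bound

**THEOREM 1.** *For $n\ge1$ and $d\ge2$, we have $W(n,d)\le d^{(n+1)(n+4)}$.*

The proof is in Appendix A. A robust local minimum is held in place by at most $n+1$ worst errors, each with $n$ coordinates. Treating these errors as unknowns gives a critical point of a polynomial in about $n^2$ variables. Such liftings were used by Rifford (2004), Barbet et al. (2016) and Guidolin et al. (2024).

This count ignores the requirement that each worst error be a *global* maximizer, so it could be far too large.

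### 2.4. A Matching Lower Bound

A *polynomial automorphism* is a polynomial map of $\mathbb R^n$ with a polynomial inverse. If $\Psi$ is one, then $\|\Psi(x)\|^2$ is coercive and has exactly one critical point, its global minimizer.

**THEOREM 2.** *Let $k,D\ge2$ be integers and let $n\ge k^2+3k+1$. There is a polynomial automorphism $\Psi$ of $\mathbb R^n$ such that $f=\|\Psi\|^2$ has degree at most $4D+16$, and $g$ has at least*

$$\big(D^{k^2-k}-1\big)^{k^2}$$

*separate spurious traps.*

The proof is in Appendix B. It combines three ideas.

(i) A ball is squeezed between $k$ curved walls, each ruled by a $k$-dimensional grid with $N$ positions per direction. The ball can rest in any cell of each wall, independently of the others. This gives about $N^{k^2}$ traps.

(ii) Equations of degree $D$ can describe $D^\nu$ grid positions if $\nu$ further coordinates store their digits at a negligible scale. Each wall stores its digits in the coordinates of the other walls, so almost all coordinates are used twice.

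(iii) Two more variables remove all but one of the nominal critical points.

**COROLLARY 1.** *For $n\ge16$ and $d\ge24$,*

$$\big(\lfloor d/4\rfloor-4\big)^{(\sqrt n-4)^4}\le W(n,d)\le d^{(n+1)(n+4)}. \tag{2}$$

*In particular, $\log W(n,d)/(n^2\log d)\to1$ as $\min(n,d)\to\infty$.*

PROOF. Take $k=\lfloor\sqrt n\rfloor-2$ and $D=\lfloor d/4\rfloor-4$. Then $n\ge(k+2)^2\ge k^2+3k+1$. The count in Theorem 2 is at least $D^{k^2(k^2-k-1)}$, and $k^2(k^2-k-1)\ge(k-1)^4\ge(\sqrt n-4)^4$. □

The construction also has the following consequence, proved in Appendix B.

**COROLLARY 2.** *Let $n\ge16$ and $d\ge24$. There is a nonempty open set of polynomials of degree at most $d$ in $n$ variables with the following property. If $Y$ is the real zero set of one of them, the number of bounded components of $\{x:\operatorname{dist}(x,Y)>1\}$ is at least the lower bound in (2).*

Each such component contains a local maximum of the distance function. Since $(\sqrt n-4)^4\ge n^2-16n^{3/2}$, the exponent $n(n+1)$ of Guidolin et al. (2024) is correct up to a factor $1+O(n^{-1/2})$.

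## 3. A Ball Between Ruled Walls

We first consider where a ball can be confined by a closed set.

**Definition 3.** A compact set $L$ is an *$r$-pocket* of a closed set $S$ if

$$\max_{x\in\partial L}\operatorname{dist}(x,S)<r<\max_{x\in L}\operatorname{dist}(x,S).$$

A point attaining the maximum on the right is a *deep point* of $L$.

A pocket remains a pocket if $S$ is moved by a sufficiently small Hausdorff distance.

### 3.1. The Walls

Fix integers $k\ge2$, $b\ge1$ and $N\ge2$. Let $u_1,\dots,u_k\in\mathbb R^{k-1}$ be unit vectors forming a regular simplex centered at the origin. The map $\zeta\mapsto(u_j'\zeta)_{j\le k}$ is a linear bijection onto the vectors with zero sum. Define a grid of hyperplanes in $\mathbb R^b$ by

$$\mathcal G_l=\{a\in\mathbb R^b: a_l\in\{0,\dots,N-1\}\},\qquad \mathcal G=\bigcup_{l=1}^b\mathcal G_l.$$

We write points of $\mathbb R^{kb}\times\mathbb R^{k-1}$ as $y=(w_1,\dots,w_k,z)$, with $w_j\in\mathbb R^b$. Let $\beta=k(k-1)/2$ and $\tau>0$. For $a\in\mathbb R^b$, let $y_j(a)$ be the point with

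$$w_j=k\tau a,\qquad w_i=0\ \ (i\ne j),\qquad z=(1-\beta\tau^2\|a\|^2)u_j. \tag{3}$$

The $j$-th wall is $y_j(\mathcal G)$, and $S$ is the union of the $k$ walls. The value of $\beta$ is chosen so that the curvature terms cancel in (5) below.

### 3.2. The Pockets

**PROPOSITION 2.** *For small $\tau$, there are $r>0$ and $(N-1)^{kb}$ separate $r$-pockets of $S$. They are disjoint from $S$, and $\operatorname{dist}(\cdot,S)^2<r^2+1/10$ on each of them.*

PROOF. Let $x=(\tau\omega,\tau^2\zeta)$, where $\omega=(\omega_1,\dots,\omega_k)$. Expanding (3) gives the identity

$$\frac{\|x-y_j(a)\|^2-1}{\tau^2}=\|\omega\|^2-k\|\omega_j\|^2+k\|\omega_j-a\|^2-2u_j'\zeta+\tau^2\big\|\zeta+\beta\|a\|^2u_j\big\|^2.$$

Put

$$E_j(\omega,\zeta)=\|\omega\|^2-k\|\omega_j\|^2+k\operatorname{dist}(\omega_j,\mathcal G)^2-2u_j'\zeta,\qquad E=\min_jE_j.$$

The last term of the identity is nonnegative. For bounded $(\omega,\zeta)$, it is $O(\tau^2)$ when $a$ is a point of $\mathcal G$ nearest to $\omega_j$. Hence, uniformly for bounded $(\omega,\zeta)$,

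$$\operatorname{dist}(x,S)^2=1+\tau^2E(\omega,\zeta)+O(\tau^4). \tag{4}$$

Averaging over the walls gives

$$\frac1k\sum_{j=1}^kE_j(\omega,\zeta)=\sum_{j=1}^k\operatorname{dist}(\omega_j,\mathcal G)^2. \tag{5}$$

Thus $E$ is at most the right side of (5). For each $\omega$, equality holds at the unique $\zeta$ that makes all the $E_j$ equal.

Let $Q$ be one of the $(N-1)^{kb}$ unit lattice cubes in $[0,N-1]^{kb}$. On $Q$, every term on the right of (5) is at most $1/4$. All terms equal $1/4$ at the center of $Q$, and at least one vanishes at each point of $\partial Q$. Moreover, $E\to-\infty$ as $\|\zeta\|\to\infty$, uniformly on $Q$. For large $R$, therefore, the maximum of $E$ over $Q\times\{\|\zeta\|\le R\}$ is $k/4$, while $E\le(k-1)/4$ on the boundary.

By (4), for small $\tau$ the sets $\tau Q\times\{\|z\|\le\tau^2R\}$ are $r$-pockets, with $r^2=1+\tau^2(2k-1)/8$. The remaining claims hold because $r\to1$, and the distance to $S$ tends to $1$ uniformly on these sets, as $\tau\to0$. □

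## 4. Example - A Polynomial in Three Variables

### 4.1. Problem Description

Take $k=2$, $b=1$ and $N=D^3$, where $D\ge2$. The set $S$ consists of the points

$$(2\tau a,\,0,\,1-\tau^2a^2)\quad\text{and}\quad(0,\,2\tau a,\,-1+\tau^2a^2),\qquad a=0,\dots,N-1.$$

This special case is a parabolic version of the linked circles of Edelsbrunner and Pach (2024). Each row has $D^3$ points on a conic, so a polynomial of degree $O(D)$ cannot isolate them when $D$ is large. We therefore move them slightly. For $\eta>0$, let

$$A_1=\frac{w_2}{\eta},\qquad A_2=\frac{z-1+w_1^2/4}{\eta},\qquad A_0=\frac{w_1}{2\tau}-DA_1-D^2A_2,$$

and define

$$F(w_1,w_2,z)=\sum_{h=0}^2\prod_{i=0}^{D-1}(A_h-i)^2,\qquad f=-F(w_1,w_2,z)\,F(w_2,w_1,-z).$$

The degree of $f$ is at most $8D$.

### 4.2. The Number of Traps

The polynomial $F$ vanishes exactly when $A_0,A_1,A_2$ are the base-$D$ digits of an integer $a=w_1/(2\tau)$ in $\{0,\dots,N-1\}$. Thus $f\le0$, and its zero set tends to $S$ as $\eta\to0$.

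Take $\eta$ small and $\Gamma=r$. Then $g=0$ on the boundary of every pocket of Proposition 2, and $g<0$ at its deep point. Consequently,

$$W(3,d)\ge\big(\lfloor d/8\rfloor^3-1\big)^2\qquad(d\ge16).$$

Already in three variables, the robust problem can have order $d^6$ separate traps, while the nominal problem has fewer than $d^3$.

## 5. Costs of Low Degree

### 5.1. Quadratic Costs

**PROPOSITION 3.** *If $f$ has degree at most two, then $g$ does not have two separate traps.*

PROOF. If $f$ is convex, so is $g$. The minimizers in two separate traps would both be global. Then $g$ would be constant on the segment joining them, which crosses the boundary of a trap.

Otherwise, let $v$ be an eigenvector of the Hessian with a negative eigenvalue. Strong duality for the trust-region problem (see Boyd and Vandenberghe 2004, Appendix B) states that

$$g(x)=\min_{\mu\ge0}\ \sup_{\Delta x}\big\{f(x+\Delta x)+\mu(\Gamma^2-\|\Delta x\|^2)\big\}.$$

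The supremum separates in an orthonormal eigenbasis. The term belonging to $v$ is a partial maximum of a jointly concave function, and the other terms do not change along $v$. Hence $g$ is concave on every line parallel to $v$, and it has no trap. □

### 5.2. Cubic and Quartic Costs

A cubic cannot have two separate nominal traps, because its restriction to a line through two local minimizers is constant. Its worst case cost behaves very differently.

**THEOREM 3.**

*(a) For $n\ge12$, there is a coercive quartic in $n$ variables with exactly one critical point whose worst case cost has at least $2^{(n-6)^2/12}$ separate spurious traps.*

*(b) For $n\ge90$, there is a cubic in $n$ variables whose worst case cost has at least $(2^\ell-1)^{\ell^2}$ separate spurious traps, where $\ell=\lfloor\sqrt{n/10}\rfloor-1$.*

The proof is in Appendix C. A dominant quadratic term forces the worst errors onto a smaller sphere. On that sphere, an error selects one design coordinate together with a binary number, and the same binary digits serve every design coordinate.

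**COROLLARY 3.** *There are absolute constants $c,C>0$ such that $d^{cn^2}\le W(n,d)\le d^{Cn^2}$ for all $n\ge1$ and $d\ge4$.*

PROOF. The upper bound is Theorem 1. For $n\ge25$, use (2) if $d\ge24$ and Theorem 3(a) otherwise. For $n<25$, use $W(n,d)\ge\lfloor d/2\rfloor^n$, which holds because nominal traps persist for small $\Gamma$. □

## 6. Generalization to Parameter Uncertainties

### 6.1. Problem Definition

Let $f(x,p)$ be a polynomial of total degree at most $d$, where $p\in\mathbb R^m$ has nominal value $0$. Following Bertsimas et al. (2007, Section 6), we place both perturbations in one ball:

$$g(x)=\max_{\|(\Delta x,\Delta p)\|\le\Gamma}f(x+\Delta x,\Delta p).$$

Let $W_m(n,d)$ be the largest possible number of separate traps of this function.

### 6.2. The Number of Traps

**THEOREM 4.** *For $d\ge2$, we have $W_m(n,d)\le d^{(n+1)(n+m+4)}$. If $k,D\ge2$ and $n\ge k^2+3k+1$, then*

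$$W_m(n,4D+16)\ge\big(D^{k^2-k+m}-1\big)^{k^2}.$$

*The lower bound holds with spurious traps, for a cost such that $f(\cdot,p)$ is coercive and has one critical point for every $p$. Consequently, uniformly in $m\ge0$,*

$$\frac{\log W_m(n,d)}{n(n+m)\log d}\to1\qquad\text{as }\min(n,d)\to\infty.$$

In the upper bound, each worst error gains $m$ coordinates. In the lower bound, each wall gains $m$ digits. The details are at the ends of Appendices A and B. The limit follows by choosing $k$ and $D$ as in Corollary 1.

## 7. Conclusions

For large dimension and degree, protection against implementation errors raises the largest possible number of local minima of a polynomial to essentially its $n$-th power. This happens even when the nominal problem has a single critical point. A nominal search that succeeds from every starting point is therefore no guarantee that a robust local search will do so.

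These are extremal results. The traps persist under small changes of the coefficients, but they are narrow and shallow, and we make no claim about typical costs. We have not determined the exact exponent of $d$ for a fixed $n\ge2$. For cubics, a gap remains between $2^{\Omega(n^{3/2})}$ and $2^{O(n^2)}$.

## Appendix A: Proof of Theorem 1

We use the Bézout inequality (see Heintz 1983): the common zero set in $\mathbb C^\nu$ of $\nu$ polynomials of degree at most $d$ has at most $d^\nu$ irreducible components. A polynomial is constant on each irreducible component of its critical set. Hence a polynomial of degree at most $d+1$ in $\nu$ variables has at most $d^\nu$ critical values.

Let $K_1,\dots,K_T$ be separate traps of $g$.

*Step 1. Separating the values.* For $a\in\mathbb R^n$, put

$$\gamma_j(a)=\min_{x\in K_j}\{g(x)+a'x\}.$$

For $a$ in a small open ball $\mathcal A$ about the origin, all minimizers lie in the interior of $K_j$. Each $\gamma_j$ is finite and concave, and wherever it is differentiable, its gradient equals the minimizer.

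Suppose that $\gamma_i=\gamma_j$ on a nonempty open subset of $\mathcal A$, with $i\ne j$. At a point of differentiability in that subset, the common gradient would lie in the interiors of both traps, which is impossible. Each set $\{\gamma_i\ne\gamma_j\}$ is therefore open and dense in $\mathcal A$. Fix $a\in\mathcal A$ for which all $T$ values are distinct.

*Step 2. Lifting.* Let $x$ attain $\gamma_j(a)$. By Danskin's theorem (see Danskin 1966), the directional derivative of $g$ at $x$ in direction $v$ is $\max_{\Delta\in\mathcal U^*(x)}v'\nabla f(x+\Delta)$. Since $x$ is an interior minimizer, $-a$ lies in the convex hull of this compact set of gradients. Carathéodory's theorem gives $\Delta_0,\dots,\Delta_n\in\mathcal U^*(x)$ and $\lambda_i\ge0$ with

$$\sum_i\lambda_i=1,\qquad a+\sum_i\lambda_i\nabla f(x+\Delta_i)=0.$$

Let $s_i=(\Gamma^2-\|\Delta_i\|^2)^{1/2}$. The Karush-Kuhn-Tucker conditions for (1) give $\nabla f(x+\Delta_i)=2\kappa_i\Delta_i$ with $\kappa_is_i=0$. Set $\mu_i=\lambda_i\kappa_i$ and $c=g(x)$. At this point, every partial derivative of

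$$\Lambda=a'x+c+\sum_{i=0}^n\Big[\lambda_i\big(f(x+\Delta_i)-c\big)-\mu_i\big(\|\Delta_i\|^2+s_i^2-\Gamma^2\big)\Big]$$

with respect to $x,c,\Delta_i,\lambda_i,\mu_i,s_i$ vanishes, and $\Lambda=\gamma_j(a)$.

The polynomial $\Lambda$ does not depend on $j$. It has degree at most $d+1$ in $(n+1)(n+4)$ variables, and it has at least $T$ critical values. This proves Theorem 1. □

Applying Step 1 to $f$, and taking $\Lambda=f(x)+a'x$, gives the nominal bound $(d-1)^n$.

**The upper bound in Theorem 4.** Apply Carathéodory's theorem to the gradients with respect to $x$, which still lie in $\mathbb R^n$. There are again $n+1$ worst errors, now in $\mathbb R^{n+m}$. Thus $\Lambda$ has $(n+1)(n+m+4)$ variables, and the rest of the argument is unchanged. □

## Appendix B: Proof of Theorem 2

Put $\nu=k^2-k$. Apply Proposition 2 with $b=k$ and $N=D^\nu$, and fix the resulting $\tau$, $S$, $r$ and pockets $L$. There are $(N-1)^{k^2}$ pockets. Write

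$$x=(y,s,t)\in\mathbb R^{k^2+k-1}\times\mathbb R^q\times\mathbb R^2,\qquad q=n-k^2-k-1\ge2k.$$

The remaining constants are chosen in the order $\eta$, $M$, $\epsilon$.

*Step 1. Confining the additional variables.* On $[-1,1]^q$, the squared distance to $\{\pm1\}^q$ is at most $q$. It equals $q$ at the origin and is at most $q-1$ on the boundary.

Next, let

$$h(t)=(t_2+t_1^2)^2-\tfrac14,\qquad H=\{t:h(t)\ge0\},\qquad J=[-1,1]\times[-2,2].$$

The distance to $H$ has three properties.

- It is at most $1/2$ everywhere, as one sees by changing $t_2$ alone.
- It equals $1/2$ at the origin. Indeed, $\|t\|<1/2$ implies $|t_2+t_1^2|<|t_2|+1/4-t_2^2\le1/2$.
- It is at most $1/3$ on $\partial J$. The sides $t_2=\pm2$ lie in $H$. From a point with $|t_1|=1$, we reach $H$ by changing $|t_1|$ to $4/3$ if $t_2\ge-1$, and to $2/3$ otherwise.

Set

$$\Gamma^2=r^2+q+\tfrac14,\qquad K_L=L\times[-1,1]^q\times J.$$

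Squared distances add over Cartesian products. Using Proposition 2 and $1/10+1/9<1/4$, we find that the sets $K_L$ are separate $\Gamma$-pockets of $S\times\{\pm1\}^q\times H$. Also, for $(y,s,t)\in K_L$,

$$\operatorname{dist}\big((y,s),S\times\{\pm1\}^q\big)^2<r^2+q+\tfrac1{10}<\Gamma^2. \tag{6}$$

*Step 2. Describing the walls in low degree.* For each $j$, list the $\nu$ coordinates of $w$ outside the block $w_j$ as $\pi_{j,0},\dots,\pi_{j,\nu-1}$. For $0<\eta<1$ and $j,l\in\{1,\dots,k\}$, define $S_{jl}^\eta$ by

$$
\begin{aligned}
&\prod_{c=0}^{D-1}(\pi_{j,i}-c\eta)=0\qquad(i=0,\dots,\nu-1),\\
&\eta\,(w_j)_l-k\tau\sum_{i=0}^{\nu-1}D^i\pi_{j,i}=0,\\
&z-\big(1-\beta\|w_j\|^2/k^2\big)u_j=0.
\end{aligned}\tag{7}
$$

These equations have degree at most $D$. The first two lines say that $(w_j)_l/(k\tau)$ is an integer in $\{0,\dots,N-1\}$ with digits $\pi_{j,i}/\eta$. Setting the coordinates $\pi_{j,i}$ to zero maps $S_{jl}^\eta$ onto $y_j(\mathcal G_l)$, and moves each point by at most $\eta D\sqrt\nu$.

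We use $s$ to form the union of these sets without multiplying their degrees. Put $\sigma_i=(s_i^2-1)/\eta$, and let $Z$ be the set of $(y,s)$ satisfying

$$\sigma_i(\sigma_i-1)=0\ \ (i\le q),\qquad \sum_{j=1}^k\sigma_j=\sum_{l=1}^k\sigma_{k+l}=1,\qquad \sigma_j\sigma_{k+l}P(y)=0. \tag{8}$$

The last equation is imposed for every pair $(j,l)$ and every polynomial $P$ in its system (7). The other equations select exactly one pair. Hence

$$Z=\bigcup_{j,l}S_{jl}^\eta\times T_{jl},$$

where each $T_{jl}$ is within Hausdorff distance $\eta\sqrt q$ of $\{\pm1\}^q$.

It follows that $Z\to S\times\{\pm1\}^q$ in Hausdorff distance as $\eta\to0$. Fix $\eta$ so small that every $K_L$ is a $\Gamma$-pocket of $Z\times H$ and, by (6),

$$\operatorname{dist}((y,s),Z)<\Gamma\qquad\text{for }(y,s,t)\in K_L. \tag{9}$$

Let $F(y,s)$ be the sum of the squares of the polynomials defining (8). Then $F\ge0$, its zero set is $Z$, and its degree is at most $2D+8$.

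*Step 3. Turning pockets into spurious traps.* Let

$$f_0(y,s,t)=h(t)-MF(y,s),$$

and let $g_0$ be its worst case cost. The neighborhood of any point of $\partial K_L$ meets $Z\times H$, where $f_0\ge0$. Thus $g_0\ge0$ on $\partial K_L$.

The neighborhood of a deep point of $K_L$ misses $Z\times H$. On the compact part of it where $h\ge0$, the function $F$ is therefore bounded away from zero. For large $M$, we have $f_0<0$ on the whole neighborhood, so $g_0<0$ at the deep point. Each $K_L$ is then a trap.

By (9), $g_0\ge\min h=-1/4$ on every $K_L$. On the other hand, the neighborhood of a fixed point with $s_1=\Gamma+2$ misses $Z\times\mathbb R^2$, because $|s_1|\le\sqrt2$ on $Z$. At that point, $g_0\to-\infty$ as $M\to\infty$. Fix $M$ so large that all the $K_L$ are spurious traps.

*Step 4. Removing nominal critical points.* For $\epsilon>0$, define

$$\Psi_0(y,s,t)=\big(y,\ s,\ t_2+t_1^2,\ f_0(y,s,t)+\epsilon t_1\big).$$

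This is a polynomial automorphism. Indeed, from its value $(y,s,\theta,\phi)$ we recover

$$t_1=\frac{\phi-\theta^2+1/4+MF(y,s)}{\epsilon},\qquad t_2=\theta-t_1^2.$$

The polynomial $f_\epsilon=f_0+\epsilon t_1+\epsilon\|\Psi_0\|^2$ has degree at most $4D+16$. It tends to $f_0$ uniformly on bounded sets as $\epsilon\to0$. By Proposition 1(a), the sets $K_L$ are spurious traps of its worst case cost for small $\epsilon$.

Let $e_n$ be the last unit vector and put $\Psi=\sqrt\epsilon\,\big(\Psi_0+e_n/(2\epsilon)\big)$. Then $\|\Psi\|^2=f_\epsilon+1/(4\epsilon)$. Adding a constant does not affect traps, so Theorem 2 follows. □

**Proof of Corollary 2.** Choose $k$ and $D$ as in Corollary 1. Carry out Steps 1 and 2 without the variables $t$, increasing $q$ by two. The sets $L\times[-1,1]^q$ are separate $\rho$-pockets of $Z$, with $\rho^2=r^2+q$. For small $\eta$, they are disjoint from $Z$.

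Choose one deep point in each pocket. Take $\delta>0$ such that $F>2\delta$ on the pockets and on the closed $\rho$-balls about these points. Consider the polynomials $\tilde F$ of degree at most $d$ with $|\tilde F-F+\delta|<\delta$ at all points within distance $\rho$ of a pocket. They form a nonempty open set.

Each such $\tilde F$ is positive on the pockets and on the chosen balls. It is negative at the points of $Z$ within distance $\rho$ of a pocket. By the intermediate value theorem, the same sets are $\rho$-pockets of $Y=\{\tilde F=0\}$. The interior of each therefore contains a component of $\{\operatorname{dist}(\cdot,Y)>\rho\}$. Rescaling gives $\rho=1$. □

**The lower bound in Theorem 4.** Take $\nu=k^2-k+m$, and append $p_1,\dots,p_m$ to every list of digit coordinates in (7). The set $Z$ now lies in the space of $(y,s,p)$, and it tends to $S\times\{\pm1\}^q\times\{0\}$ in Hausdorff distance.

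The neighborhood of a design $x$ is the ball about $(x,0)$. The distance from $(x,0)$ to $Z\times H$ converges uniformly to the distance used in Step 1, and (9) holds for the point $(y,s,0)$. Step 3 therefore applies with $f_0=h(t)-MF(y,s,p)$. In Step 4, $\Psi_0(\cdot,p)$ is a polynomial automorphism of $\mathbb R^n$ for every $p$, and the bound on the total degree is unchanged. □

## Appendix C: Proof of Theorem 3

We first give a function with many traps, and then show how to approximate it by worst case costs.

Fix $\ell\ge1$ and $k\ge2$. Let $a(v)=\sum_{i=1}^\ell2^{i-1}v_i$. On $\{\pm1\}^\ell$, its values form a symmetric set $A$ of $2^\ell$ consecutive odd integers. Let $\Xi=\{\xi\in\mathbb R^k:\sum_j\xi_j=0\}$, identified isometrically with $\mathbb R^{k-1}$. For $\omega\in\mathbb R^k$ and $\xi\in\Xi$, define

$$G(\omega,\xi)=\max_{j\le k}\ \max_{\alpha\in A}\ (\xi_j+2\omega_j\alpha-\alpha^2)-\frac{\|\omega\|^2}{k}.$$

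**PROPOSITION 4.** *$G$ has at least $(2^\ell-1)^k$ separate spurious traps.*

PROOF. The inner maximum is $\xi_j+\omega_j^2-\operatorname{dist}(\omega_j,A)^2$. The largest of these $k$ numbers is at least their mean, and a suitable $\xi$ makes them equal. Hence

$$\min_\xi G(\omega,\xi)=-\frac1k\sum_j\operatorname{dist}(\omega_j,A)^2.$$

Consider a cube whose sides join consecutive elements of $A$. On it, this function has minimum $-1$, and it is at least $-1+1/k$ on the boundary. It is unbounded below on $\mathbb R^k$, so all $(2^\ell-1)^k$ cubes are spurious traps. Since $G\to\infty$ as $\|\xi\|\to\infty$, uniformly for bounded $\omega$, Proposition 1(b) applies. □

**PROPOSITION 5.** *Let the polynomials $P(u)$ and $B(u,w)$ be invariant under a finite group of orthogonal maps of $u$ whose sum is zero. Let $Y$ be the set of maximizers of $P$ on the sphere $\|u\|=\Gamma$. Suppose that $\max_{u\in Y}B(u,w)$ has $T$ separate spurious traps. Let the polynomials $R_\eta(u,w)$ tend to zero uniformly on bounded sets as $\eta\to0$. Then, for large $M$ and subsequently small $\eta>0$, the worst case cost of*

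$$f(u,w)=\|u\|^2+\eta\big(MP(u)+B(u,w)+R_\eta(u,w)\big) \tag{10}$$

*has at least $T$ separate spurious traps.*

PROOF. Let $P^*$ be the maximum of $P$ on the sphere, and put

$$\Phi(\zeta,w)=\max_{\|u\|=\Gamma}\{2\zeta'u+MP(u)+B(u,w)\}.$$

As $M\to\infty$, the function $\Phi(0,w)-MP^*$ decreases to $\max_{u\in Y}B(u,w)$. By Dini's theorem, the convergence is uniform on bounded sets. Fix $M$ so that $\Phi(0,\cdot)$ has $T$ separate spurious traps.

The orbit of a maximizer defining $\Phi(0,w)$ consists of maximizers and has mean zero. Some member therefore satisfies $\zeta'u\ge0$, which gives $\Phi(\zeta,w)\ge\Phi(0,w)$. Also, $\Phi(\zeta,w)\ge2\Gamma\|\zeta\|-O(1)$ for bounded $w$. By Proposition 1(b), $\Phi$ has $T$ separate spurious traps.

Writing the error as $(u,\delta)$, we have

$$\frac{g(\eta\zeta,w)-\Gamma^2}{\eta}=\max_{\|u\|^2+\|\delta\|^2\le\Gamma^2}\Big\{\frac{\|u\|^2-\Gamma^2}{\eta}+2\zeta'u+\eta\|\zeta\|^2+(MP+B+R_\eta)(u+\eta\zeta,w+\delta)\Big\}.$$

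Let $(\zeta,w)$ range over a bounded set. Restricting to $\|u\|=\Gamma$ shows that the right side is at least $\Phi-o(1)$. All terms except the first are bounded, so every maximizer satisfies $\|\delta\|^2\le\Gamma^2-\|u\|^2=O(\eta)$. Dropping the nonpositive first term and using uniform continuity gives the upper estimate $\Phi+o(1)$. The left side thus converges to $\Phi$ uniformly on bounded sets, and Proposition 1(a) completes the proof. □

**Proof of Theorem 3(a).** Let $k=\lfloor n/6\rfloor$ and $\ell=n-3k$. Use the $n$ variables

$$u=(v,s)\in\mathbb R^\ell\times\mathbb R^k,\qquad w=(\omega,\xi,\theta)\in\mathbb R^k\times\Xi\times\mathbb R,$$

and set $\Gamma^2=\ell+1$. Abbreviate $\phi=\theta-\|\omega\|^2$, and define

$$
\begin{aligned}
P&=C\|u\|^4-\sum_i(v_i^2-\|s\|^2)^2-\sum_{i<j}s_i^2s_j^2,\\
B&=\sum_j\big(\xi_js_j^2+2\omega_js_ja(v)\big)-a(v)^2+\theta^2\|s\|^2+\phi/k,\\
R_\eta&=\sqrt\eta\,\|u\|^2\|w\|^2+\eta\big(\phi^2+\|\omega\|^2+\|\xi\|^2\big).
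\end{aligned}
$$

Here $C$ is chosen so that the quartic form $P$ is nonnegative. Both $P$ and $B$ are invariant under $u\mapsto-u$. The maximizers of $P$ on the sphere are the points with $v\in\{\pm1\}^\ell$ and $s=\pm e_j$ for some $j$. Therefore,

$$\max_{u\in Y}B(u,w)=G(\omega,\xi)+\theta^2+\theta/k.$$

By Propositions 4, 1(b) and 5, the worst case cost of the quartic (10) has at least

$$(2^\ell-1)^k\ge2^{(n/2-1)(n/6-1)}\ge2^{(n-6)^2/12}$$

separate spurious traps.

It remains to examine the nominal cost. Write

$$f=Q_w(u)+\eta MP(u)+\eta c(w),\qquad c(w)=\phi/k+\eta\big(\phi^2+\|\omega\|^2+\|\xi\|^2\big),$$

where $Q_w$ is a quadratic form in $u$. For a constant $C_1$ independent of $\eta$ and $w$,

$$Q_w(u)\ge\big(1+\eta^{3/2}\|w\|^2-C_1\eta(1+\|w\|)\big)\|u\|^2\ge\big(1-C_1\eta-C_1^2\sqrt\eta/4\big)\|u\|^2.$$

For small $\eta$, this is at least $\|u\|^2/2$. Then $u'\nabla_uf=2Q_w(u)+4\eta MP(u)>0$ whenever $u\ne0$. The critical points of $f$ are thus the points $(0,w)$ with $\nabla c(w)=0$.

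In the global coordinates $(\omega,\xi,\phi)$, the function $c$ is a strongly convex quadratic. It is therefore coercive and has exactly one critical point. Since $f\ge\|u\|^2/2+\eta c(w)$, the same is true of $f$. □

**Proof of Theorem 3(b).** Let $k=\ell^2$, and index $\omega$ and $\xi$ by pairs $(i,j)$ with $1\le i,j\le\ell$. Consider vectors $y=(y_0,v,s,\tilde s,t,r)\in\mathbb R^{4\ell+2}$, where $y_0$ and $r$ are scalars. Let $\mathcal C$ be the common zero set of the quadratic forms

$$v_i^2-y_0^2,\qquad s_i^2-y_0s_i,\qquad \tilde s_i^2-y_0\tilde s_i,\qquad y_0t_i-a(v)\tilde s_i\qquad(i\le\ell),$$

$$\|s\|^2-y_0^2,\qquad\|\tilde s\|^2-y_0^2,\qquad\|t\|^2+r^2-4^\ell y_0^2.$$

On $\mathcal C$, we have $\|y\|^2=\rho^2y_0^2$, where $\rho^2=4^\ell+\ell+3$. The points of $\mathcal C$ with norm $\rho$ are exactly those with

$$y_0=\pm1,\quad v\in\{\pm1\}^\ell,\quad s=y_0e_i,\quad\tilde s=y_0e_j,\quad t=a(v)e_j,\quad r^2=4^\ell-a(v)^2 \tag{11}$$

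for some $i,j$.

We select these points with a cubic by introducing multiplier variables, a device used by Nesterov (2003). Let $\mathcal L$ be the space of symmetric matrices that are orthogonal, in the trace inner product, to the matrices of the above forms. Then $yy'\in\mathcal L$ if and only if $y\in\mathcal C$.

Take $u=(X,y,\hat y,o)$, where $X\in\mathcal L$, the vector $\hat y$ is a second copy of $y$, and $o$ collects any unused coordinates. Apart from $o$, the variables $u$ and $w=(\omega,\xi)$ number at most $10\ell^2+18\ell+6\le10(\ell+1)^2\le n$. Set $\Gamma^2=3\rho^2/2$ and

$$P(u)=y'Xy-\hat y'X\hat y.$$

On the sphere $\|u\|=\Gamma$, with the Frobenius norm on matrices,

$$P\le\|X\|\,\|yy'-\hat y\hat y'\|\le\|X\|\big(\|y\|^2+\|\hat y\|^2\big)\le\rho^3/\sqrt2.$$

Equality throughout requires that one of $y,\hat y$ vanish, that the other have norm $\rho$, and that $X$ be a positive multiple of $yy'-\hat y\hat y'$. Since $X\in\mathcal L$, the nonzero vector must satisfy (11). Conversely, every vector satisfying (11) occurs in a maximizer.

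Finally, put

$$B_0(y,w)=\sum_{i,j}\big(\xi_{ij}s_i\tilde s_j+2\omega_{ij}s_it_j\big)-a(v)^2,\qquad B=B_0(y,w)+B_0(\hat y,w)-\frac{\|\omega\|^2}{k}.$$

By (11), $\max_{u\in Y}B(u,w)=G(\omega,\xi)$. Both $P$ and $B$ are cubic, and both are invariant under

$$(X,y,\hat y,o)\mapsto(X,-y,-\hat y,-o)\qquad\text{and}\qquad(X,y,\hat y,o)\mapsto(-X,\hat y,y,o).$$

These maps generate a group of order four whose sum is zero. Propositions 4 and 5, with $R_\eta=0$, give the result. □
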